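# The Least Anisotropy of a Local Discretization in Binary Image Restoration

Claude

*Autonomous unpublished manuscript*

This work originates in the reconstruction of a binary, axially symmetric object from one radiograph. To compute a solution, one replaces the total variation of a planar binary image by a sum of costs of $k\times k$ windows. We allow any nonnegative cost that is independent of the position and of the mesh size, vanishes on constant windows, and charges every jump. We prove that the continuum limit always has a polygonal Wulff shape. Its anisotropy is at least $2^{-C\Lambda(k^2+\log^2\Lambda)}$, where $\Lambda$ measures the contrast between the costs. For large $k$ and $\Lambda$ with $\Lambda\le 2^k$, we construct costs with anisotropy at most $2^{-c\Lambda k^2}$, so the exponent has the right order in this range. For bounded data, a solution of the continuous tomography problem with a curved boundary is never a limit of such discrete solutions.

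*Keywords:* Tomography, binary images, total variation, crystalline energies, lower bounds

## 1. Introduction

An axially symmetric object made of a single material is described by its meridian section, a function $u$ from $\Omega=(0,1)\times(-1,1)$ to $\{0,1\}$. With $u$ extended by zero, its radiograph is

$$\mathcal H_o u(y,z)=2\int_{|y|}^{+\infty}u(\rho,z)\frac{\rho}{\sqrt{\rho^2-y^2}}\,d\rho. \tag{1}$$

The measured image $u_d$ is a noisy version of $\mathcal Hu=\mathcal B\mathcal H_ou$. The blur $\mathcal B$ is the convolution with a compactly supported probability measure, possibly a Dirac mass. Abraham, Bergounioux and Trélat [1] studied the model

$$\min\big\{G(u)+\alpha|Du|(\Omega)\ \big|\ u\in BV(\Omega;\{0,1\})\big\},\qquad G(u)=\tfrac12\|\mathcal Hu-u_d\|^2_{L^2(\Omega)}, \tag{2}$$

with $\alpha>0$.

Bergounioux and Haddou [3] discretize (2) with forward differences and keep the binary constraint. On a fixed grid, they prove that a relaxation of this constraint converges and that a penalization is exact. One would like to complete these results by refining the grid and recovering (2). Forward differences are known to be too anisotropic for that. However, the methods of [3] accept any smooth objective, convex or not, and every function of finitely many binary pixels extends to a polynomial. One is therefore free to use any local cost. We determine how much this freedom can give.

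Consider a translation invariant cost on $k\times k$ windows that is admissible in the sense of Definition 2.1, and let $\Lambda$ be its contrast. In the limit, a boundary with normal $\nu$ costs $\varphi(\nu)$ per unit length. The anisotropy is $\delta=\max\varphi/\min\varphi-1$, where the extrema are taken over unit vectors. We prove the following.

- The function $\varphi$ is always piecewise linear, and $\delta\ge 2^{-C\Lambda(k^2+\log^2\Lambda)}$ (Theorem 3.1).
- For $k\ge k_0$ and $\Lambda_0\le\Lambda\le2^k$, some cost of contrast at most $\Lambda$ has $\delta\le2^{-c\Lambda k^2}$ (Theorem 4.1). In this range the least anisotropy is thus $2^{-\Theta(\Lambda k^2)}$.
- For bounded data, a limit of discrete solutions can solve (2) only if its boundary consists of chords of $\Omega$ (Theorem 5.2). The same holds for the relaxed problems of [3] when the relaxation parameter tends to zero, and for the exactly penalized ones.

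The closest earlier result is due to Chambolle and Kreutz [8]. In any dimension, they show that periodic pair interactions of finite range with *nonnegative* coefficients have a polyhedral Wulff shape, and they bound its number of vertices. Their proof uses the coarea formula and convex duality, which are not available for general window costs. For general many-body energies, the existence of a continuum limit is studied by Braides and Cicalese [5]. We know of no earlier result that excludes an isotropic limit in our generality.

On the constructive side, the graph cut metrics of Boykov and Kolmogorov [4] approach isotropy as the window grows. Translation invariant schemes of this type have $\delta\ge1/(16k^2)$ (Example 2.3). Schiemann and Manns [13] obtain convergence under integrality constraints by using two meshes whose ratio tends to infinity.

In digital geometry, Tajine and Daurat [15] and Svane [14] prove that local length estimators are biased. Their results concern the digitization of a given shape. A minimizer need not be such a digitization: it may surround its boundary with a microstructure. The lower bound has to control all these microstructures, and the construction exploits them.

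Section 2 describes the discrete problem. Section 3 contains the lower bound and Section 4 the construction. Section 5 returns to tomography. The letters $c,C$ denote positive absolute constants, and logarithms are in base 2.

## 2. The finite dimensional problem

### 2.1. The discrete problem

An *image* is a map $u:\mathbb Z^2\to\{0,1\}$. A *jump* is a pair of horizontally or vertically adjacent pixels with different values, and its two pixels are *jump pixels*. Let $k\ge2$, $V=\{0,\dots,k-1\}^2$ and $f:\{0,1\}^V\to[0,+\infty)$. We write $f_x(u)=f(u(x+\cdot))$ for the cost of the window $x+V$, and

$$\Phi(u,A)=\sum_{x\in A\cap\mathbb Z^2}f_x(u).$$

Let $\gamma$ be the least value, over all images and all their jumps, of the total cost of the windows that contain the jump.

**Definition 2.1.** The cost $f$ is *admissible* if it vanishes on the two constant windows and $\gamma>0$. Its *contrast* is
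$$\Lambda=\frac{k^2\max f}{\gamma}\ge1 .$$

No convexity, submodularity or symmetry is assumed. For instance, if $f$ vanishes on constant windows and $1\le f\le\Lambda'$ on the others, then $\Lambda\le2\Lambda'$.

For $h=1/M$ with $M\in\mathbb N$, divide $\Omega$ into square pixels of side $h$ and identify images with piecewise constant functions. The discrete problem is

$$(\mathcal P_h)\qquad\min\{G_h(u)+\alpha J_h(u)\mid u\text{ binary}\},\qquad J_h(u)=h\sum_x f_x(u),$$

where the sum runs over the windows contained in the image. The data term $G_h\ge0$ may be any consistent approximation of $G$, in the sense that

$$G_h(u_h)\to G(u)\quad\text{whenever }0\le u_h\le1\text{ and }u_h\to u\text{ in }L^1(\Omega). \tag{3}$$

### 2.2. An abstract formulation

Let $p^\perp$ denote the rotation of $p$ by $+\pi/2$. For $p\in\mathbb Z^2\setminus\{0\}$, a *$p$-interface* is an image with period $p$ that equals $0$ where $x\cdot p^\perp$ is large and $1$ where $-x\cdot p^\perp$ is large. Let $\Phi_p(u)$ be its energy per period, and let $e(p)$ be the least such energy. The minimum is attained because $f$ takes finitely many nonnegative values. Set

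$$W=\{\zeta\in\mathbb R^2\mid \zeta\cdot p^\perp\le e(p)\ \text{ for all }p\},\qquad \varphi(\nu)=\max_{\zeta\in W}\zeta\cdot\nu. \tag{4}$$

By (5) below, $W$ is a compact convex neighborhood of the origin. Theorem 5.1 shows that $\varphi$ is the surface tension of the limit of $J_h$, so that $W$ is the Wulff shape. We put

$$\delta(f)=\frac{\max_{|\nu|=1}\varphi(\nu)}{\min_{|\nu|=1}\varphi(\nu)}-1 .$$

**Lemma 2.2.** *If $W$ is a polygon and each side has an integer normal vector of length at most $P$, then $\delta(f)\ge1/(8P^2)$.*

*Proof.* No such vector has polar angle in $(0,1/P)$, so $\varphi$ is linear on this sector. Let $\nu_0,\nu_1$ be the unit vectors bounding the sector and let $\nu$ be its unit bisector. Then $2\cos(1/(2P))\,\varphi(\nu)=\varphi(\nu_0)+\varphi(\nu_1)$. Hence $1+\delta(f)\ge1/\cos(1/(2P))\ge1+1/(8P^2)$. □

**Example 2.3.** The energy $\sum_x\sum_\xi c_\xi|u(x+\xi)-u(x)|$ with $c_\xi\ge0$ has surface tension $\sum_\xi c_\xi|\xi\cdot\nu|$; see [8, Proposition 2.6 and Example 2.8]. If all its pairs fit in a window, Lemma 2.2 gives $\delta\ge1/(16k^2)$.

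On binary images, the forward difference cost of [3] is of this type, since
$$\sqrt{(a-b)^2+(a-c)^2}=\tfrac1{\sqrt2}\big(|a-b|+|a-c|\big)+\big(1-\tfrac1{\sqrt2}\big)|b-c|\qquad(a,b,c\in\{0,1\}).$$
It has $k=2$, $\Lambda=4\sqrt2$, a hexagonal Wulff shape and $\delta=\sqrt2-1$.

## 3. A lower bound

### 3.1. A polygonal Wulff shape

**Theorem 3.1.** *Let $f$ be admissible, with window size $k$ and contrast $\Lambda$. There is a number $P\le2^{C\Lambda(k^2+\log^2\Lambda)}$ such that*
$$W=\{\zeta\mid\zeta\cdot p^\perp\le e(p)\ \text{ for all } p\in\mathbb Z^2,\ 0<|p|\le P\}.$$
*In particular $W$ is a polygon and $\delta(f)\ge1/(8P^2)$.*

We shall cut a long, almost optimal interface at places where it looks the same, and close each piece into a periodic interface. For paths in a periodic graph this decomposition into cycles is classical; see [10]. Here an interface may have many strands at arbitrary distances from each other, so there is no finite set of states to begin with. The main step, Proposition 3.4, is a lower bound with a bounded additive error. It is analogous to Burago's estimate for periodic metrics [7], but it allows any configuration of strands at the two ends.

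### 3.2. A crossing inequality

In the rest of Section 3 we divide lengths by $2k$ and energies by $\gamma$. This only dilates $W$. Adjacent pixels are now at distance at most $1/4$, and the following properties hold.

- (a) The window of $x$ lies in the open unit disc centered at $x$.
- (b) The open unit disc centered at a jump pixel carries energy at least $1$.
- (c) A unit disc contains at most $Ck^2$ pixels and carries energy at most $C\Lambda$.
- (d) Every segment can be followed, to within distance $1/2$, by a path of adjacent pixels.

Suppose that a line runs from a region where $u=1$ to a region where $u=0$. By (b) and (d), the strip of width $4$ around it carries energy at least $1$. Applying this over many periods gives the first inequality in

$$|p|/4\le e(p)\le C\Lambda|p|. \tag{5}$$

The second follows from (a) and (c), applied to many periods of a digitized half-plane.

Fix $\zeta\in\partial W$ and put $\sigma=|\zeta|$, so that $1/4\le\sigma\le C\Lambda$. Choose positively oriented orthonormal coordinates $(s,t)$ with the $t$-axis along $\zeta$. Then $\zeta\cdot p^\perp=\sigma s(p)$. Since $\zeta\in W$ and $(1+\eta)\zeta\notin W$ for $\eta>0$,

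$$\sigma=\inf\{e(p)/s(p)\mid s(p)>0\}. \tag{6}$$

For a bounded interval $I$, write $\Phi(u,I)$ for the energy of the strip $\{s\in I\}$. We say that $u$ *crosses* $I$ if, within distance $1$ of this strip, $u=0$ for large $t$ and $u=1$ for large $-t$.

Suppose that $u$ crosses $I=[s_0,s_0+L)$, with $L\ge10$. Let $\mathcal T$ be the union of the intervals $[t(y)-3,t(y)+3]$ over the jump pixels $y$ with $s(y)\in[s_0+1,s_0+L-1]$. By (b), a maximal family of these pixels at mutual distances at least $2$ has at most $\Phi(u,I)$ members. Hence

$$|\mathcal T|\le10\,\Phi(u,I). \tag{7}$$

We call the components of $\mathcal T$ *bands*, and those of its complement *gaps*. By (d), for each gap $\Gamma$ the image is constant on

$$\{s_0+2\le s\le s_0+L-2,\ \operatorname{dist}(t,\Gamma)\le2\}. \tag{8}$$

A band is *positive* if this constant is $1$ for the gap below it and $0$ for the gap above it. There is at least one positive band. The *energy of a band* is the energy of the set where $s\in I$ and $t$ lies in the band.

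For $a,D>0$, consider the property

$$\Phi(u,I)\ge a(|I|-D)\quad\text{for every interval }I\text{ and every }u\text{ crossing it}. \tag{9}$$

**Lemma 3.2.** *If (9) holds, every positive band of an interval of length $L$ has energy at least $a(L-6-D)$.*

*Proof.* Replace $u$ by $1$ below the band and by $0$ above it. The new image crosses $I'=[s_0+3,s_0+L-3)$. Let $s(x)\in I'$. By (a) and (8), the window of $x$ is unchanged if $t(x)$ lies in the band, and is now constant otherwise. Apply (9) to the new image on $I'$. □

**Lemma 3.3.** *Let $u$ cross an interval containing two disjoint intervals $I,\tilde I$ of length $L\ge10$, with $I$ to the left of $\tilde I$. Assume that each has exactly one positive band. Then there are pixels $z,\tilde z$ with $s(z)\in I$ and $s(\tilde z)\in\tilde I$ such that*
$$\Phi\big(u,[s(z),s(\tilde z))\big)\ge\sigma\,s(\tilde z-z)-C\Lambda\big(\Phi(u,I)+\Phi(u,\tilde I)\big).$$

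*Proof.* Choose $z$ with $s(z)$ at distance at least $4$ from the ends of $I$, and with $t(z)$ in the positive band. Since this band is the only positive one, all gaps below it have value $1$ and all gaps above it have value $0$. Thus $u=\mathbf 1_{\{t<t(z)\}}$ wherever $|s-s(z)|\le2$ and $t\notin\mathcal T$. Choose $\tilde z$ in the same way, and let $\tilde{\mathcal T}$ be the union of the bands of $\tilde I$.

Put $p=\tilde z-z$. Restrict $u$ to $\{s(z)\le s<s(\tilde z)\}$ and extend it with period $p$. The result is a $p$-interface, so its energy per period is at least $\sigma s(p)$ by (6).

Modulo $p$, only the windows of points $x$ with $|s(x)-s(z)|\le1$ can have changed. Such a window is constant unless $t(x)$ is within distance $1$ of $\mathcal T\cup(\tilde{\mathcal T}-t(p))$. Bands have length at least $6$, so by (c) these windows cost at most $C\Lambda(|\mathcal T|+|\tilde{\mathcal T}|)$ in total. We conclude with (7). □

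**Proposition 3.4.** *Property (9) holds with $a=\sigma$ and some $D\ge4$ satisfying $\log D\le C\log^2(2\Lambda)$.*

*Proof.* By the observation preceding (5), property (9) holds with $a=1/4$ and $D=4$. Assume that it holds for some $a\le\sigma$ and $D\ge4$. We prove it for
$$a'=\min(3a/2,\sigma),\qquad D'=C\Lambda D.$$

Let $u$ cross $I$. Divide $I$ into intervals of length $L=4(D+6)$ and a shorter remainder. Call one of these intervals *light* if its energy is less than $a'L$. By Lemma 3.2, two positive bands would together have energy at least $2a(L-6-D)=3aL/2$. A light interval therefore has exactly one positive band.

If at most one interval is light, then $\Phi(u,I)\ge a'(|I|-2L)$. Otherwise, apply Lemma 3.3 to the first and last light intervals. Each interval before the first or after the last has energy at least $a'L$. Adding up and using $\sigma\ge a'$, we obtain
$$\Phi(u,I)\ge a'(|I|-3L)-C\Lambda a'L .$$
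This proves (9) for $(a',D')$.

Since $\sigma\le C\Lambda$, we reach $a=\sigma$ after at most $C\log(2\Lambda)$ such steps. □

### 3.3. Proof of Theorem 3.1

Put $\Delta=\sigma(D+6)$ and $L=10\lceil8\Delta\rceil$, with $D$ from Proposition 3.4. Let $\eta\in(0,1)$ be small. By (6), there is a $p$-interface $u$ with $s(p)>0$ and

$$\Phi_p(u)\le(\sigma+\eta)s(p). \tag{10}$$

It crosses every interval. Replacing $p$ by a multiple, we may make $n=\lfloor s(p)/L\rfloor$ as large as we wish.

*Step 1: many intervals have little energy outside one band.* In each interval $I_j=[jL,(j+1)L)$, $0\le j<n$, select a positive band. Its energy is at least $\sigma L-\Delta$ by Lemma 3.2. The numbers $\Phi(u,I_j)-(\sigma L-\Delta)$ are therefore nonnegative. By (10), their mean is at most $2\Delta$ when $\eta$ is small and $n$ is large.

Hence at least $n/2$ of these numbers are at most $4\Delta$. For such an index $j$, the total energy is at most $\sigma L+3\Delta$, and the energy outside the selected band is at most $4\Delta$.

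*Step 2: each of these intervals contains a simple section.* Divide $I_j$ into $L/10\ge8\Delta$ intervals of length $10$. At least half of them have energy less than $1$ outside the selected band. Among these, one has total energy at most $20(\sigma L+3\Delta)/L\le C\Lambda$. Let $s_*$ be its midpoint.

Consider the jump pixels $y$ with $|s(y)-s_*|\le4$. By (b), they can be covered by $C\Lambda$ discs of radius $2$. Again by (b), each $t(y)$ is within distance $1$ of the selected band. By (7), this band has length at most $C\Lambda L$.

Choose a pixel $z$ with $|s(z)-s_*|\le1$ and with $t(z)$ in the band. The *section* at $z$ is the function $x\mapsto u(z+x)$ on the infinite strip $\{|s(x)|\le1\}$. It equals $1$ far below. By (d), it is thus determined by the jumps of $u(z+\cdot)$ in $\{|s|\le2\}$.

These jumps occupy at most $C\Lambda$ squares of a fixed unit grid, among at most $C\Lambda L$ possible squares. Each square meets at most $Ck^2$ pairs of adjacent pixels. The number of possible sections is therefore at most

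$$K=(C\Lambda L)^{C\Lambda}\,2^{C\Lambda k^2},\qquad\text{and}\qquad\log K\le C\Lambda(k^2+\log^2\Lambda). \tag{11}$$

*Step 3: cutting at equal sections.* We obtain $m\ge n/(2K)$ pixels $z_1,\dots,z_m$ with the same section, ordered by increasing $s$. Put $z_{m+1}=z_1+p$ and $p_i=z_{i+1}-z_i$. Note that $s(p_i)\ge8$ and $s(p)\le2nL\le4KLm$.

Restrict $u$ to $\{s(z_i)\le s<s(z_{i+1})\}$ and extend it with period $p_i$. Because the sections agree, this $p_i$-interface coincides with $u$ within distance $1$ of the strip. Its energy per period is thus exactly the energy of $u$ in the strip. It follows that $\sum_ie(p_i)\le\Phi_p(u)$. By (5) and (10),

$$\sum_i|p_i|\le16(\sigma+1)KLm,\qquad \sum_i\big(e(p_i)-\sigma s(p_i)\big)\le4\eta KLm .$$

All terms of the second sum are nonnegative. At least half of the $p_i$ have length at most $P'=32(\sigma+1)KL$, and one of these satisfies $e(p_i)-\sigma s(p_i)\le8\eta KL$.

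Only finitely many lattice vectors have length at most $P'$, and $K,L$ do not depend on $\eta$. Letting $\eta\to0$, we find a lattice vector $q$ with $0<|q|\le P'$ and $\zeta\cdot q^\perp=e(q)>0$.

*Step 4: conclusion.* In the original units $|q|\le2kP'$. By (11), this is bounded by a number $P$ of the stated size, uniformly in $\zeta\in\partial W$. A point outside $W$ has the form $\lambda\zeta$ with $\zeta\in\partial W$ and $\lambda>1$, so it violates the constraint of the corresponding $q$. The constraints with $|q|\le P$ thus define $W$. Lemma 2.2 gives the bound on $\delta(f)$. □

## 4. A nearly isotropic discretization

We return to the original units.

**Theorem 4.1.** *There are absolute constants $k_0,\Lambda_0$ with the following property. If $k\ge k_0$ and $\Lambda_0\le\Lambda\le2^k$, there is an admissible cost $f$ on $k\times k$ windows, of contrast at most $\Lambda$, such that $\delta(f)\le2^{-c\Lambda k^2}$.*

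Since $\log^2\Lambda\le k^2$ in this range, Theorems 3.1 and 4.1 give the following.

**Corollary 4.2.** *Let $k\ge k_0$ and $\Lambda_0\le\Lambda\le2^k$. The infimum $\delta^*$ of $\delta(f)$ over the admissible costs with window size $k$ and contrast at most $\Lambda$ satisfies*
$$2^{-C\Lambda k^2}\le\delta^*\le2^{-c\Lambda k^2}.$$

An optimal interface will carry a ribbon of digits on which it computes its own length. The computation uses bounded error registers, as in Bresenham's algorithm [6]. It is checked by local matching rules, as in the theory of tilings [12]. The point is that a violated rule can save only the cost of a bounded number of steps, however many digits are used. The constants are large, and the scheme is not meant for practical use.

### 4.1. The construction

Put
$$\ell=\lfloor k/30\rfloor,\qquad\beta=2^{\lfloor\ell^2/20\rfloor},\qquad w=\lfloor\Lambda/10^6\rfloor\ge1 .$$
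We use integers in $[0,\beta^w)$, written with $w$ digits in base $\beta$.

**Arithmetic.** A *move* consists of a step $d=(d_1,d_2)\in\{(2,0),(0,2)\}$, a toll $\tau\in\{1,2\}$, and nine such integers $A,B,Q,Z_1,Z_2,Z_3,Z_1',Z_2',Z_3'$. They must satisfy $Q\ge\beta^w/32$ and

$$Z_1'-Z_1=Qd_1-A\tau,\qquad Z_2'-Z_2=Qd_2-B\tau,\qquad Z_3'-Z_3=Q\tau-Ad_1-Bd_2. \tag{12}$$

A *run* is a sequence of moves with the same $A,B,Q$, in which the $Z_j'$ of each move are the $Z_j$ of the next.

**Lemma 4.3.** *Let $(X,Y)$ be the sum of the steps of a finite run, and $T$ the sum of its tolls. Then $\sqrt{X^2+Y^2}\le T+46$. If the registers $Z_j$ return to their initial values, then $\sqrt{X^2+Y^2}=T$.*

*Proof.* We have the identity
$$Q(X^2+Y^2-T^2)=X(QX-AT)+Y(QY-BT)-T(QT-AX-BY).$$
By (12), the three brackets on the right are the total changes of the registers. This proves the second claim. In general each bracket has modulus less than $\beta^w\le32Q$. With $S=\sqrt{X^2+Y^2}$ we get $S^2-T^2\le32(X+Y+T)\le46(S+T)$. □

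Each equation in (12) says that a linear form in the nine integers vanishes. The moduli of its coefficients add up to at most $6$. Let $\lambda_i$ be the value of the form on the $i$-th digits. The equation holds if and only if there are integer *carries* $c_i\in[-6,6]$ such that

$$\lambda_i+c_i=\beta c_{i+1}\quad(0\le i<w),\qquad c_0=c_w=0. \tag{13}$$

Indeed, (13) telescopes, and conversely one takes $c_i=\beta^{-i}\sum_{j<i}\lambda_j\beta^j$.

**Labels.** A *label* consists of:

- an index $i\in\{0,\dots,w-1\}$ and a rotation $R$ by a multiple of $\pi/2$;
- a step $d$, a previous step $d^-$ and a toll $\tau$;
- one digit for each of the nine integers, and an incoming and an outgoing carry for each of the three equations.

We require the three relations (13) of rank $i$. Incoming carries must vanish if $i=0$. If $i=w-1$, outgoing carries must vanish and the digit of $Q$ must be at least $\beta/32$.

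There are at most $Cw\beta^9$ labels. Since $w\le2^k$, this is at most $2^{(\ell-1)^2}$ for large $k$. We fix an injective coding of the labels by binary squares of side $\ell-1$.

**Markers.** A pixel $x$ is a *marker* of an image $u$ if

- $u=1$ on $x+\{1,\dots,\ell\}^2$ and $u=0$ on the rest of $x+\{0,\dots,\ell+1\}^2$;
- the restriction of $u$ to $x+\{\ell+2,\dots,2\ell\}\times\{1,\dots,\ell-1\}$ is the code of a label.

The solid square is a connected component of $\{u=1\}$. Hence distinct markers are at distance at least $\ell$ in the maximum norm.

Let $x$ be a marker, and put $v=4\ell R(-1,1)$, where $R$ is read from its label.

A marker $x'$ *follows* $x$ if $x'=x+2\ell Rd$ and the labels match as follows. They have the same $i$, the same $R$ and the same digits of $A,B,Q$. The previous step of $x'$ is the step of $x$. The digits of the $Z_j$ at $x'$ are those of the $Z'_j$ at $x$.

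A marker $x'$ is *above* $x$ if $x'=x+v$, its index is $i+1$, it has the same $R,d,\tau$, and its incoming carries are the outgoing carries of $x$.

A marker follows at most one marker and is above at most one marker. It is *valid* if it is followed by a marker, has a marker above it unless $i=w-1$, and is above a marker unless $i=0$. The *price* of a valid marker is its toll. The price of an invalid marker is $80w$. A jump pixel is *stray* if its distance to every marker exceeds $9\ell$.

**The cost.** The *core* of the window $V$ is $\{14\ell,\dots,15\ell-1\}^2$. It contains at most one marker. We define $f$ as the price of this marker, if there is one, plus $80w$ if the core contains a stray pixel. Both terms can be read from the window.

Clearly $f$ vanishes on constant windows and $f\le160w$. Let $y$ be a pixel of a jump. Either $y$ is stray or there is a marker within distance $9\ell$ of it. The $\ell^2$ windows with that stray pixel or marker in their core contain the jump, and each costs at least $1$. Hence $\gamma\ge\ell^2$, and $f$ is admissible with contrast at most $160wk^2/\ell^2\le\Lambda$.

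### 4.2. Proof of Theorem 4.1

Put $\kappa=\ell w/2$.

**Lemma 4.4.** *For every $p$ we have $e(p)\ge\kappa|p|$.*

*Proof.* Let $u$ be a $p$-interface. Replacing $p$ by a multiple, we assume $|p|\ge2k$. We work modulo $p$, so there are finitely many markers. Let $\pi$ be the orthogonal projection onto the circle $\mathbb Rp/\mathbb Zp$, of length $|p|$. To each marker $x$ we attach the arc of radius $10\ell$ centered at $\pi(x)$. Let $n$ be the number of invalid markers. Let $U_i$ be the union of the arcs of all invalid markers and of all markers of index at most $i$.

A *chain* is a sequence of markers, each following the preceding one. Along a chain $R$ and $v$ are constant, and all displacements lie in one quadrant. A cyclic chain therefore has total displacement equal to a nonzero multiple of $p$, and its arcs cover the circle.

*Markers of index $0$.* Call such a marker $x$ *clean* if $x,x+v,\dots,x+(w-1)v$ are all valid markers. By (13), this column then describes a move, and its total price is $w\tau$. Distinct clean markers have disjoint columns. Let $T_*$ be the sum of their tolls.

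If $x$ is not clean, the first invalid marker met in going up its column determines $x$. So at most $n$ markers of index $0$ are not clean. Each maximal noncyclic chain of clean markers is followed by one of them, so there are at most $n$ such chains.

The columns of a chain of clean markers describe a run. The chain lies in a rectangle with diagonal $2\ell\sqrt{X^2+Y^2}$. By Lemma 4.3, its arcs cover a length at most $2\ell(T+46)+20\ell$. If the chain is cyclic, the same lemma gives $|p|\le2\ell T$. Adding the arcs of the invalid markers and of the markers of index $0$ that are not clean, we get
$$|U_0|\le2\ell T_*+152\ell n.$$

*Markers of index $i\ge1$.* Split the valid markers of index $i$ into maximal chains. The arcs of one chain form a connected set, whose translate by $-\pi(v)$ lies in $U_{i-1}$. The chain thus adds at most $|v|\le6\ell$ to the length of $U_{i-1}$, and it adds nothing if it is cyclic. Each noncyclic chain is followed by its own invalid marker of index $i$. Summing over $i$, we obtain
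$$|U_{w-1}|\le2\ell T_*+158\ell n.$$

*Stray pixels.* Take a maximal family of stray pixels whose projections are at mutual distances at least $2\ell$, and let $n'$ be its size. No core contains two of them. Every point of the circle is within distance $1$ of the projection of a jump pixel. If the point is outside $U_{w-1}$, that pixel is stray. Hence the complement of $U_{w-1}$ has length at most $(4\ell+2)n'$.

Altogether, $|p|\le2\ell(T_*+80n+80n')$. On the other hand each pixel belongs to $\ell^2$ cores, so
$$\Phi_p(u)\ge\ell^2w\,(T_*+80n+80n')\ge\kappa|p|.\qquad\square$$

**Lemma 4.5.** *Let $A,B,Q$ be nonnegative integers with $A^2+B^2=Q^2$ and $\beta^w/32\le Q\le\beta^w/16$. For each of the four rotations $R$, the vector $p=4\ell R(A,B)$ satisfies $e(p)\le\kappa|p|$.*

*Proof.* For $n\in\mathbb Z$ put
$$X_n=2\Big\lfloor\frac{nA}{A+B}\Big\rfloor,\qquad Y_n=2n-X_n,\qquad T_n=\Big\lfloor\frac{2nQ}{A+B}\Big\rfloor .$$
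The increments of $(X_n,Y_n)$ are steps. Those of $T_n$ are tolls, since $2Q/(A+B)\in[\sqrt2,2]$. Define the three registers at time $n$ by adding $\beta^w/2$ to
$$QX_n-AT_n,\qquad QY_n-BT_n,\qquad QT_n-AX_n-BY_n.$$
These linear forms in $(X_n,Y_n,T_n)$ vanish at $(A,B,Q)$, so the rounding errors give them modulus at most $5Q$. The registers thus stay in $[0,\beta^w)$. We obtain a run of period $A+B$, with total step $2(A,B)$ and total toll $2Q$ per period.

Divide the plane into the cells $4\ell z+[0,4\ell)^2$, $z\in\mathbb Z^2$. Each $z$ is uniquely of the form
$$z=\tfrac12R(X_n,Y_n)+iR(-1,1),\qquad n,i\in\mathbb Z.$$
Fill its cell with $1$ if $i<0$ and with $0$ if $i\ge w$. If $0\le i<w$, draw a marker at $4\ell z$ on a background of zeros. Give it the rotation $R$ and the label of rank $i$ of the $n$-th move, with $d^-$ the step of the preceding move. This defines a $p$-interface.

The other components of $\{u=1\}$ are unions of full cells or subsets of code squares, so there are no other markers. All markers are valid. Adjacent cells have values of $i$ differing by at most $1$, so every jump has a pixel in the cell of a marker. Hence no pixel is stray. The energy per period is $\ell^2w\cdot2Q=\kappa|p|$. □

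We can now finish the proof. By Lemma 4.4, $W$ contains the disc of radius $\kappa$ centered at the origin, so $\varphi\ge\kappa$ on the unit circle. By Lemma 4.5, equality holds at $p^\perp/|p|$ for each of the vectors $p$ considered there.

Let $q=\lfloor(\beta^w/32)^{1/2}\rfloor$. For $0\le j\le q$, the triple $(q^2-j^2,\,2qj,\,q^2+j^2)$ meets the assumptions of Lemma 4.5 after multiplication by a power of $2$. Its direction has angle $2\arctan(j/q)$. With the four rotations, these directions leave angular gaps of at most $2/q$. Since $\varphi$ is convex and homogeneous, $\varphi\le\kappa/\cos(1/q)$ on the unit circle. Therefore
$$\delta(f)\le q^{-2}\le128\,\beta^{-w}\le2^{-c\Lambda k^2}.\qquad\square$$

## 5. Application to the tomography problem

### 5.1. The limit problem

For a set $E$ of finite perimeter, with reduced boundary $\partial^*E$ and outer normal $\nu_E$, put
$$J(E)=\int_{\Omega\cap\partial^*E}\varphi(\nu_E)\,dl,$$
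where $dl$ is the length measure. Convergence results of the following type are known [5]. We give a proof in order to identify the limit with (4). The facts used on sets of finite perimeter can be found in [2, 11].

**Theorem 5.1.** *Let $f$ be admissible. Sequences with $J_h(u_h)$ bounded are relatively compact in $L^1(\Omega)$, and $J_h$ $\Gamma$-converges to $J$ as $h\to0$. Under (3), every cluster point of solutions to $(\mathcal P_h)$ is the indicator function of a minimizer of $G(\mathbf 1_E)+\alpha J(E)$.*

*Proof.* Since $\gamma>0$, the length of the jump set away from a boundary layer of width $O(h)$ is at most $2k^2J_h(u_h)/\gamma$. This gives compactness, and every limit has finite perimeter.

*Lower limit.* We use the blow-up method [9]. Let $u_h\to\mathbf 1_E$ with bounded energy. Along a subsequence realizing the lower limit, the measures $h\sum_xf_x(u_h)\delta_{hx}$ converge weakly to a measure $\mu$. Let $g$ be its density with respect to length on $\partial^*E$. For almost every $y\in\partial^*E$, with $\nu=\nu_E(y)$, the blow-ups of $E$ at $y$ converge to $\{x\cdot\nu<0\}$. Those of $\mu$ converge to $g(y)$ times the length measure on $\{x\cdot\nu=0\}$.

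Choose $\zeta\in\partial W$ with $\zeta\cdot\nu=\varphi(\nu)$, and let $(s,t)$ be the corresponding coordinates. The parallelogram $\Pi=\{|s|\le1,\ |x\cdot\nu|\le1\}$ meets the line $\{x\cdot\nu=0\}$ in a segment of length $2|\zeta|/\varphi(\nu)$.

Call a pixel of $y+2\varepsilon\Pi$ *wrong* if $u_h$ differs there from the indicator function of $\{(x-y)\cdot\nu<0\}$. When $h\to0$ and then $\varepsilon\to0$, the wrong pixels have area $o(\varepsilon^2)$. By averaging, there is $b\in(\varepsilon/4,\varepsilon/2)$ such that only $o(\varepsilon)/h$ of them lie within $2kh$ of the lines $(x-y)\cdot\nu=\pm b$.

Replace $u_h$ by $0$ above the upper line and by $1$ below the lower one. A window straddling one of these lines is constant unless it contains a wrong pixel, so the added energy is $o(\varepsilon)$. Proposition 3.4 applies to the new image, and its additive error is $O(h)$ at this scale. Thus
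$$\mu(y+\varepsilon\Pi)\ge2|\zeta|\varepsilon-o(\varepsilon).$$
It follows that $g(y)\ge\varphi(\nu)$, and hence $\liminf J_h(u_h)\ge J(E)$.

*Upper limit.* By polygonal approximation and Reshetnyak's continuity theorem, it suffices to treat polygons that meet $\partial\Omega$ transversally. By Theorem 3.1, $\varphi$ is linear between consecutive side normals of $W$, and each side normal has the direction of some $p^\perp$ with $\varphi(p^\perp)=e(p)$. Replacing edges by fine zigzags with the same $\varphi$-length, we may assume that only these normals occur.

Along each edge we place a translate of an optimal $p$-interface. It differs from a half-plane only within distance $O(h)$ of the edge. The vertices and the ends on $\partial\Omega$ cost $O(h)$, so the energies converge to $J(E)$.

The last assertion follows from compactness, $\Gamma$-convergence and (3). □

The one-sided differences used in [3] along the last row and column do not change this result. They are nonnegative, and they contribute $O(h)$ in the construction above.

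### 5.2. A non-convergence property

Different energies could still have the same minimizers. For the operator (1) this happens only in a degenerate case, even if the regularization weight is readjusted.

**Theorem 5.2.** *Let $f$ be admissible, let $u_d\in L^\infty(\Omega)$, and assume (3). Let $\mathbf 1_E$ be a cluster point of solutions to $(\mathcal P_h)$ as $h\to0$. If $\mathbf 1_E$ solves (2) for some weight $\alpha'>0$, then, after modification of $E$ on a null set, every component of $\Omega\cap\partial E$ is a straight segment with both ends on $\partial\Omega$.*

*Proof.* The operator $\mathcal H$ is bounded on $L^1$ and on $L^\infty$. Hence $|G(\mathbf 1_E)-G(\mathbf 1_{E'})|$ is bounded by a constant times the area of $E\triangle E'$. Thus $E$ minimizes perimeter up to a volume term. In the plane this implies that $\Omega\cap\partial E$ is a $\mathcal C^1$ manifold without boundary, for a suitable representative of $E$ [11, Theorems 21.8 and 28.1].

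Let $\mathcal N$ be the finite set consisting of $(0,\pm1)$ and the unit side normals of $W$. Consider a boundary point whose normal is not in $\mathcal N$. Near it, $\partial E$ is a graph $\rho=\chi(z)$ whose normals lie in an open sector where $\varphi$ is linear. Let $E_\varepsilon$ be obtained by replacing $\chi$ with $\chi+\varepsilon\eta$, where $\eta$ is smooth with compact support. By linearity, $J(E_\varepsilon)=J(E)$ for small $\varepsilon$. By Theorem 5.1, the function $\varepsilon\mapsto G(\mathbf 1_{E_\varepsilon})$ has a local minimum at $0$.

We claim that this function is differentiable at $0$. With $v_\varepsilon=\mathbf 1_{E_\varepsilon}-\mathbf 1_E$,
$$G(\mathbf 1_{E_\varepsilon})-G(\mathbf 1_E)=\int_\Omega v_\varepsilon\,q+\tfrac12\|\mathcal Hv_\varepsilon\|_2^2,\qquad q=\mathcal H^*(\mathcal H\mathbf 1_E-u_d).$$
By (1), $\|\mathcal Hv_\varepsilon\|_1=O(|\varepsilon|)$ and $\|\mathcal Hv_\varepsilon\|_\infty=O(|\varepsilon|^{1/2})$, so the quadratic term is $o(\varepsilon)$. Moreover,
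$$q(\rho,z)=\int_{-\rho}^{\rho}g(y,z)\frac{2\rho}{\sqrt{\rho^2-y^2}}\,dy$$
for some bounded function $g$. The kernel depends continuously on $\rho$ in $L^1(dy)$. Hence $q$ is bounded and continuous in $\rho$, and the claim follows by dominated convergence.

The derivative of $G(\mathbf 1_{E_\varepsilon})$ at $0$ is therefore zero. Since $\mathbf 1_E$ solves (2) with weight $\alpha'$, the derivative of the Euclidean length is zero too, for every $\eta$. So $\chi$ is affine.

We have shown that $\nu_E$ is locally constant wherever it is not in $\mathcal N$. It thus takes countably many values. Being continuous, it is constant on each component of $\Omega\cap\partial E$, which must then be a chord of $\Omega$. □

In particular, a solution to (2) with a hole compactly contained in $\Omega$ is never a limit of discrete solutions.

The relaxed problem of [3] allows the pixel values $v\in[0,1]$ such that $\theta_r(v)+\theta_r(1-v)\le1$. Here $\theta_r:\mathbb R_+\to[0,1)$ is nondecreasing, $\theta_r(0)=0$, and $\theta_r(v)\to1$ as $r\to0$ for each $v>0$.

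**Corollary 5.3.** *Extend $f$ to a continuous nonnegative function on $[0,1]^V$. Theorem 5.2 remains true for the solutions to the relaxed problems if $r=r(h)\to0$, at any rate. It also holds for the penalized problems of [3] whenever the penalization is exact on each grid.*

*Proof.* An exact penalization has the same solutions as $(\mathcal P_h)$. For the relaxation, let $u_h$ be feasible and let $\bar u_h$ be its rounding to $\{0,1\}$. Values in $[\eta,1-\eta]$ are excluded as soon as $\theta_r(\eta)>1/2$, so $\|u_h-\bar u_h\|_\infty\to0$.

There are finitely many binary windows, and $f$ is continuous and nonnegative. Hence $J_h(u_h)\ge(1-o(1))J_h(\bar u_h)$. Compactness and the lower limit in Theorem 5.1 therefore persist. So does the upper limit, because binary images remain feasible. The proof of Theorem 5.2 then applies unchanged. □

**Remark 5.4.** All these results concern planar, translation invariant costs that do not depend on $h$. The lower bound holds for every contrast. Its exponent is shown to have the right order only for $k\ge k_0$ and $\Lambda_0\le\Lambda\le2^k$.
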